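\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ques}{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\md}{mid}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}(K,F)}
\newcommand{\eps}{\varepsilon}
\newcommand{\limn}{\lim_{n\to\omega}}
\newcommand{\lima}{\lim_{a\to\omega}}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\title{Flat Triangles and the Exact Step-Size Condition\\ for Proximal Algorithms in Hadamard Spaces}
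\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the step sizes $(\lambda_k)$ for which the proximal algorithm solves every solvable monotone equilibrium problem, convex in its second variable, on a given closed convex subset $K$ of an Hadamard space. The exact condition is $\sum\lambda_k^2=\infty$ if $K$ contains a flat triangle, and $\sum\lambda_k=\infty$ if it does not. No compactness, smoothness or $\Delta$-semicontinuity is assumed. When the curvature is bounded above by a negative constant, we also prove that the residual of the last iterate is $O((\lambda_1+\dots+\lambda_n)^{-1/2})$, and that this order is attained in the hyperbolic plane.
\end{abstract}

\section{Introduction}

Let $K$ be a nonempty closed convex subset of an Hadamard space $(X,\rho)$, and let $F:K\times K\to\R$ be a bifunction. The equilibrium problem of Blum and Oettli \cite{BO} asks for
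\[
\bar x\in K\quad\text{with}\quad F(\bar x,y)\geq0,\quad\forall y\in K. \tag*{$EP(K,F)$}
\]
We write $\E$ for its solution set. The proximal algorithm approximates a solution by applying the resolvents of $\lambda_1F,\lambda_2F,\dots$ in turn.

The method is due to Martinet \cite{Mar} and Rockafellar \cite{Roc}. In Hilbert spaces, Br\'ezis and Lions \cite{BL} proved its weak convergence under $\sum\lambda_k=\infty$ for convex minimization, and under $\sum\lambda_k^2=\infty$ for maximal monotone operators. A rotation of the plane shows that the squares are needed. Ba\v{c}\'ak \cite{Bac} carried the result on minimization over to Hadamard spaces.

Resolvents of bifunctions in Hadamard spaces were studied by Khatibzadeh and Mohebbi \cite{KM} and by Kimura and Kishi \cite{KK}. Kumam and Chaipunya showed that they exist in every Hadamard space for monotone bifunctions that are convex in the second variable and satisfy the usual continuity conditions. Their main convergence theorems \cite[Theorems 7.3 and 7.7]{KC} give $\Delta$-convergence to a solution when $\inf\lambda_k>0$ and $F$ has a $\Delta$-upper semicontinuity property. The abstract theorem of Leu\c{s}tean, Nicolae and Sipo\c{s} \cite[Theorem 3.13]{LNS} applies to these resolvents and needs only $\sum\lambda_k^2=\infty$. To our knowledge, no weaker condition was available for general monotone bifunctions. Recent results for vector fields and saddle functions are found in \cite{CK,Koh}.

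In this paper, we show that the planar rotation is the only obstruction to dropping the squares. If $K$ contains no flat triangle and $F$ is convex in its second variable, then $\sum\lambda_k=\infty$ already gives $\Delta$-convergence (Theorem \ref{thm:conv}). If $K$ contains a flat triangle, however small, then $\sum\lambda_k^2=\infty$ is necessary. This settles the step-size question in every Hadamard space (Theorem \ref{thm:exact}). In $\CAT(\kappa)$ spaces with $\kappa<0$, we also replace the Br\'ezis--Lions bound $O((\sum_{k\le n}\lambda_k^2)^{-1/2})$ on the residual by $O((\sum_{k\le n}\lambda_k)^{-1/2})$, and show that the latter order is sharp (Theorem \ref{thm:rate} and Proposition \ref{prop:sharp}).

Several earlier ideas enter the proofs. We pass to a semigroup by the estimate of Kobayashi \cite{Kob}; see \cite{CKK} for semigroups generated by vector fields in Hadamard spaces. Dafermos and Slemrod \cite{DS} showed that contraction semigroups in Hilbert spaces are isometric on strong limit sets. The linear model for our result on weak limit points is Foguel's theorem \cite{Fog}. That curvature restricts convex functions is known from \cite{KLLN,CB}. The new point is that convexity of $F(x,\cdot)$ forces the limiting motion to be Euclidean, and that this survives the passage to $\Delta$-limits.

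The paper is arranged as follows. Section \ref{sec:prelim} contains the geometric auxiliaries, and Section \ref{sec:res} the estimates for resolvents. Section \ref{sec:flow} studies the $\Delta$-accumulation points of the associated semigroup and is the core of the argument. The exact step-size condition is deduced in Section \ref{sec:prox}, and the rate in Section \ref{sec:rate}.

\section{Preliminaries and Auxiliaries}\label{sec:prelim}

\subsection{Hadamard spaces and ultrapowers}

We refer to \cite{BH,Bacbook} for the facts in this subsection. Let $\gamma_{y,z}:[0,1]\to X$ be the geodesic from $y$ to $z$, and put $\md(y,z):=\gamma_{y,z}(1/2)$. The metric is jointly convex, and
\begin{gather}
\rho^2(u,\gamma_{y,z}(t))\le(1-t)\rho^2(u,y)+t\rho^2(u,z)-t(1-t)\rho^2(y,z),\tag{CN}\label{CN}\\
\rho^2(x,v)+\rho^2(y,u)\le\rho^2(x,u)+\rho^2(y,v)+2\rho(x,y)\rho(u,v).\label{quad}
\end{gather}
The projection $P$ onto a nonempty closed convex set $C$ is nonexpansive, and $\rho^2(x,y)\ge\rho^2(x,Px)+\rho^2(Px,y)$ for $y\in C$. A nonexpansive self-mapping of a bounded Hadamard space has a nonempty closed convex set of fixed points. If a nonexpansive mapping $T$ moves $y$ and $z$ by at most $r$, then \eqref{CN} gives
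\begin{equation}\label{mid}
\rho^2(T\md(y,z),\md(y,z))\le r\rho(y,z)+r^2 .
\end{equation}

Let $\omega$ be a free ultrafilter on $\N$. The \emph{ultrapower} $Z^\omega$ of an Hadamard space $Z$ consists of the classes $[y_n]$ of bounded sequences, with the metric $\rho([y_n],[z_n]):=\limn\rho(y_n,z_n)$. It is an Hadamard space, its midpoints are computed termwise, and the constant sequences form a closed convex copy of $Z$. We write $\pi:Z^\omega\to Z$ for the projection.

\subsection{Flat triangles}

\begin{dfn}
A \emph{flat triangle} is a convex set isometric to a nondegenerate solid triangle of the Euclidean plane. The \emph{defect} of $u,y,z\in X$ is
\[
\delta(u;y,z):=\tfrac12\rho^2(u,y)+\tfrac12\rho^2(u,z)-\tfrac14\rho^2(y,z)-\rho^2(u,\md(y,z))\ge0 .
\]
\end{dfn}

\begin{lem}\label{lem:flat}
If $\delta(u;y,z)=0$, then $u,y,z$ lie on a geodesic or are the vertices of a flat triangle. In particular, $\delta(z;u,y)=0$. For bounded sequences, $\delta(u_n;y_n,z_n)\to0$ implies $\delta(z_n;u_n,y_n)\to0$, both along $\omega$ and in the ordinary sense.
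\end{lem}
\begin{proof}
Suppose that the points do not lie on a geodesic, so that the triangle inequalities between them are strict. The function $t\mapsto\rho^2(u,\gamma_{y,z}(t))-t^2\rho^2(y,z)$ is convex and meets its chord at $t=1/2$, so it is affine. By the first variation formula \cite[II.3.6]{BH}, the angle at $y$ equals its Euclidean comparison angle. This makes the convex hull a flat triangle \cite[II.2.9]{BH}. The last assertion follows by applying the first two in ultrapowers.
\end{proof}

We say that three points have \emph{slack} at least $r$ if each of their mutual distances is at most the sum of the other two minus $r$.

\begin{lem}\label{lem:hyp}
Suppose that $K$ is $\CAT(\kappa)$ with $\kappa<0$. If $u,y,z\in K$ have mutual distances at most $2d$ and slack at least $\eps d>0$, then
\[
\delta(u;y,z)\ge\frac{\eps^4d^4}{336\,(d^2+|\kappa|^{-1})}.
\]
\end{lem}
\begin{proof}
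Divide the metric by $(d^2+|\kappa|^{-1})^{1/2}$. Then $K$ is $\CAT(-1)$, $d\le1$, and we must show $\delta\ge\eps^4d^4/336$. Put
\[
a:=\tfrac12|\rho(u,y)-\rho(u,z)|,\quad b:=\tfrac12\rho(y,z),\quad c:=\tfrac12(\rho(u,y)+\rho(u,z)),\quad \ell:=\rho(u,\md(y,z)).
\]
Then $c\le2$, both $b-a$ and $c-b$ are at least $\eps d/2$, and $\delta=a^2+c^2-b^2-\ell^2$. Comparison with the hyperbolic median gives $\cosh\ell\le\cosh a\cosh c/\cosh b$. The function
\[
\psi(t):=\log\cosh\sqrt t=\sum_{j\ge1}\log\Big(1+\frac{t}{(j-1/2)^2\pi^2}\Big)
\]
satisfies $0<\psi'\le1/2$ and $-\psi''\ge(4+\pi^2/4)^{-2}\ge1/42$ on $[0,4]$. Therefore
\[
\frac\delta2\ge\psi(a^2+c^2-b^2)+\psi(b^2)-\psi(a^2)-\psi(c^2)\ge\frac{(b^2-a^2)(c^2-b^2)}{42}\ge\frac{\eps^4d^4}{672}.\qedhere
\]
\end{proof}

\subsection{Modes of convergence}

A bounded sequence is \emph{$\Delta$-convergent} to $y$ if $y$ minimizes $\limsup_n\rho(\cdot,y_n)$ for each of its subsequences $(y_n)$. Every bounded sequence has a $\Delta$-convergent subsequence, and closed convex sets contain the $\Delta$-limits of their sequences \cite{Bacbook}. The next lemma is standard.

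\begin{lem}\label{lem:center}
Let $(y_n)$ be a bounded sequence in an Hadamard space $Z$, and let $q:=\pi[y_n]$.
\begin{enumerate}
\item If $(y_n)_{n\in I}$ is $\Delta$-convergent to $y$ for some $I\in\omega$, then $q=y$.
\item If $\Phi:Z\to\R$ is convex and continuous, then $\Phi(q)\le\limn\Phi(y_n)$.
\item If $T:Z\to Z$ is nonexpansive and $\rho(Ty_n,y_n)\to0$, then $Tq=q$.
\end{enumerate}
\end{lem}
\begin{proof}
Any point of $Z$ that is at least as close to $[y_n]$ as $q$ equals $q$. For (i), $y$ is such a point: take a subsequence in $I$ realizing the $\omega$-limits of both $\rho(y_n,y)$ and $\rho(y_n,q)$. For (ii), the projection of $q$ onto $\{\Phi\le c\}$ is such a point whenever $c>\limn\Phi(y_n)$. For (iii), $Tq$ is such a point.
\end{proof}

\begin{prop}[{see \cite[Proposition 2.8]{KC}}]\label{prop:fejer}
Let $V\subset X$ be nonempty, and let $\rho(x^k,p)$ be nonincreasing in $k$ for each $p\in V$. If $V$ contains all $\Delta$-accumulation points of $(x^k)$, then $(x^k)$ is $\Delta$-convergent to a point of $V$.
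\end{prop}

\section{Resolvents of Bifunctions}\label{sec:res}

For $\lambda>0$, the resolvent $J_{\lambda F}(x)$ of \cite{KK,KC} is the set of $z\in K$ such that
\begin{equation}\label{res}
2\lambda F(z,y)\ge\rho^2(x,z)+\rho^2(z,y)-\rho^2(x,y),\quad\forall y\in K.
\end{equation}
We shall use two assumptions.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $F$ is monotone, \emph{i.e.,} $F(x,y)+F(y,x)\le0$ on $K\times K$. Moreover, $\E\neq\varnothing$ and $\dom(J_{\lambda F})\supset K$ for all $\lambda>0$.
\item\label{F2} $F(x,\cdot)$ is convex for each $x\in K$.
\end{enumerate}
The following known result provides the resolvents in our examples.

\begin{thm}[{\cite{KK}, \cite[Theorem 5.2]{KC}}]\label{thm:KK}
If $F$ is monotone, vanishes on the diagonal, is upper semicontinuous in the first variable, and is convex and lower semicontinuous in the second, then $\dom(J_{\lambda F})=X$ for all $\lambda>0$.
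\end{thm}

Assume \ref{F1} for the rest of this section. Then $J_\lambda:=J_{\lambda F}$ is a single-valued self-mapping of $K$ with fixed point set $\E$ \cite[Proposition 5.4]{KC}. Given $x^0\in K$ and $(\lambda_k)\subset(0,\infty)$, the \emph{proximal sequence} is
\[
x^k:=J_{\lambda_k}x^{k-1},\quad k\ge1.\tag{Prox}\label{prox}
\]
We always write $t_n:=\lambda_1+\dots+\lambda_n$.

\subsection{Slopes and residuals}

For $x\in K$ and $\mu>0$, define
\begin{align*}
\sigma(x)&:=\inf\{s\ge0\;;\;F(x,y)\ge-s\rho(x,y),\ \forall y\in K\}\in[0,\infty],\\
R_\mu(x)&:=\inf_{z\in K}\,[\rho(x,z)+\mu\sigma(z)].
\end{align*}
The function $R_\mu$ is modelled on the $K$-functional of interpolation theory. It is $1$-Lipschitz, and it is bounded above by $\mu\sigma$ and by the distance to $\E$.

\begin{lem}\label{lem:basic}
For $x,y\in K$ and $\lambda,\mu>0$, the following hold:
\begin{enumerate}
\item $\rho^2(J_\lambda x,J_\lambda y)+[\rho(x,J_\lambda x)-\rho(y,J_\lambda y)]^2\le\rho^2(x,y)$.
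\item $\lambda\sigma(J_\lambda x)\le\rho(x,J_\lambda x)\le\lambda\sigma(x)$.
\item $R_\mu(J_\lambda x)\le R_\mu(x)$ and $\frac12R_\mu(x)\le\rho(x,J_\mu x)\le2R_\mu(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $u:=J_\lambda x$ and $v:=J_\lambda y$. Adding two instances of \eqref{res} and then using \eqref{quad}, we get
\[
2\rho^2(u,v)+\rho^2(x,u)+\rho^2(y,v)\le\rho^2(x,v)+\rho^2(y,u)\le\rho^2(x,y)+\rho^2(u,v)+2\rho(x,u)\rho(y,v),
\]
which is (i). By \eqref{res} and the triangle inequality, $\lambda F(u,y)\ge-\rho(x,u)\rho(u,y)$. Also $\rho^2(x,u)\le\lambda F(u,x)\le-\lambda F(x,u)$. These give (ii). Thus $J_\lambda$ increases neither distances nor $\sigma$, which gives the first claim in (iii). For the second, take $z=J_\mu x$ in the infimum, and note that $\rho(x,J_\mu x)\le2\rho(x,z)+\mu\sigma(z)$ for all $z\in K$.
\end{proof}

\begin{lem}\label{lem:still}
If $t_n-t_k\ge\mu>0$, $r>0$, and $\rho(x^i,x^n)\le r$ for $k\le i\le n$, then $R_\mu(x^n)<5r$.
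\end{lem}
\begin{proof}
Put $w:=J_\mu x^n$ and $a:=\rho(w,x^n)$. If the claim fails, then $a\ge5r/2$. By \eqref{res}, $2\mu F(w,x^i)\ge a^2+(a-r)^2-r^2=2a(a-r)$. Summing \eqref{res} along the sequence and using monotonicity, we get
\[
-2ar-r^2\le\rho^2(x^n,w)-\rho^2(x^k,w)\le2\sum_{i=k+1}^n\lambda_iF(x^i,w)\le-2a(a-r).
\]
Hence $2a^2\le4ar+r^2<2a^2$, a contradiction.
\end{proof}

\subsection{The associated semigroup}

Fix $p\in\E$ and a proximal sequence $(x^k)$. Let $K_0$ be the closure of $\{\sigma<\infty\}$, and put
\begin{equation}\label{Z}
Z:=\{z\in K_0\;;\;\rho(z,p)\le\rho(x^0,p)\}.
\end{equation}
By Lemma \ref{lem:basic}, $Z$ is invariant under each $J_\lambda$ and contains $x^k$ for $k\ge1$.

\begin{prop}\label{prop:semi}
The set $Z$ is closed and convex. For $z\in Z$, the limit $S_tz:=\lim_mJ_{1/m}^{\lceil mt\rceil}z$ exists locally uniformly in $t\ge0$, and defines a semigroup of nonexpansive mappings of $Z$ with continuous orbits. Moreover:
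\begin{enumerate}
\item The orbit of $z$ is Lipschitz if $\sigma(z)<\infty$.
\item $\rho^2(x^n,S_{t_n-t_m}x^m)\le\sigma(x^1)^2\sum_{k=m+1}^n\lambda_k^2$ for $1\le m\le n$.
\item Every common fixed point of $(S_t)$ lies in $\E$.
\end{enumerate}
\end{prop}
\begin{proof}
By Lemma \ref{lem:basic}, $K_0$ is the set of $z\in K$ with $J_\lambda z\to z$ as $\lambda\downarrow0$. It is convex by \eqref{mid}, and hence so is $Z$.

We now follow Kobayashi \cite{Kob}. Let $(y^i)$ and $(z^j)$ be proximal sequences with steps $(\alpha_i)$ and $(\beta_j)$, both started at a point $z$ with $\sigma(z)<\infty$. Put $D_{i,j}:=\rho^2(y^i,z^j)$. Monotonicity and \eqref{res} give $(\alpha_i+\beta_j)D_{i,j}\le\beta_jD_{i-1,j}+\alpha_iD_{i,j-1}$. Consequently,
\[
D_{i,j}\le\sigma(z)^2\Big[\Big(\sum_{k\le i}\alpha_k-\sum_{k\le j}\beta_k\Big)^2+\sum_{k\le i}\alpha_k^2+\sum_{k\le j}\beta_k^2\Big].
\]
Indeed, this holds for $ij=0$ by Lemma \ref{lem:basic}(ii), and the right side satisfies the recursion with equality. The estimate gives the limit for such $z$, together with (i) and (ii). These points are dense in $Z$, so nonexpansivity extends the limit to $Z$. The semigroup law passes to the limit. Finally, if $q$ is a common fixed point, then $\max_{i\le m}\rho(J_{1/m}^iq,q)\to0$. Lemma \ref{lem:still} gives $R_1(q)=0$, so $J_1q=q$.
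\end{proof}

\section{Convex Flows}\label{sec:flow}

We now record what the semigroup inherits from \ref{F2}, in a form that is stable under ultrapowers.

\begin{dfn}
A \emph{convex flow} consists of a bounded Hadamard space $Z$, a semigroup $(S_t)_{t\ge0}$ of nonexpansive self-mappings with continuous orbits, and convex functions $\Phi_{x,h}:Z\to\R$ ($x\in Z$, $h>0$) with a common Lipschitz constant, such that for all $y\in Z$,
\begin{gather}
\Gamma_{x,h}(y):=\Phi_{x,h}(y)-\rho^2(S_hx,y)+\rho^2(x,y)\ge0,\tag{C1}\label{C1}\\
\int_0^1\Phi_{x,h}(S_sy)\,ds\le\int_0^h[\rho^2(S_tx,y)-\rho^2(S_tx,S_1y)]\,dt.\tag{C2}\label{C2}
\end{gather}
A pair $(x,y)$ is \emph{rigid} if $\rho(S_tx,S_sy)$ depends only on $t-s$.
\end{dfn}

\begin{prop}\label{prop:isflow}
Under \ref{F1} and \ref{F2}, the semigroup of Proposition \ref{prop:semi} is part of a convex flow.
\end{prop}
\begin{proof}
Fix $m\in\N$, and put $x_i:=J_{1/m}^ix$, $y_j:=J_{1/m}^jy$, $N:=\lceil mh\rceil$ and $\Lambda:=4\diam Z$. Define
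\[
\Phi^m(y):=\inf_{z\in Z}\Big[\frac2m\sum_{i=1}^NF(x_i,z)+\Lambda\rho(y,z)\Big].
\]
By \eqref{res}, the first term in the bracket is at least $\rho^2(x_N,z)-\rho^2(x,z)$, a $\Lambda$-Lipschitz function of $z$. Hence $\Phi^m\ge\rho^2(x_N,\cdot)-\rho^2(x,\cdot)$. The function $\Phi^m$ is $\Lambda$-Lipschitz, and it is convex by \ref{F2} and the joint convexity of $\rho$. Monotonicity and \eqref{res} give
\[
\frac1m\sum_{j=1}^m\Phi^m(y_j)\le-\frac2{m^2}\sum_{i=1}^N\sum_{j=1}^mF(y_j,x_i)\le\frac1m\sum_{i=1}^N[\rho^2(x_i,y)-\rho^2(x_i,y_m)].
\]
In particular, the $\Phi^m$ are bounded uniformly in $m$. Put $\Phi_{x,h}:=\lim_{m\to\omega}\Phi^m$. This limit is uniform on compact sets, so the two inequalities above become \eqref{C1} and \eqref{C2}.
\end{proof}

\subsection{Rigid pairs}

Let $Z$ be any convex flow. For fixed $h$, the functions $\Phi_{x,h}$ are uniformly bounded, by \eqref{C1}, \eqref{C2} and the Lipschitz bound. Call a sequence $(x_n)\subset Z$ \emph{regular} if
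\[
\lim_{h\downarrow0}\ \limn\ \sup_{t\le h}\rho(S_tx_n,x_n)=0 .
\]
The classes of regular sequences form a closed set $\widehat Z\subset Z^\omega$. It contains $Z$ and is convex by \eqref{mid}. Choose a representative for each class, constant for the points of $Z$, and put
\[
S_t[x_n]:=[S_tx_n],\qquad\Phi_{[x_n],h}([y_n]):=\limn\Phi_{x_n,h}(y_n).
\]
By regularity, the integrands in \eqref{C2} converge uniformly along $\omega$. Thus $\widehat Z$ is again a convex flow.

\begin{lem}\label{lem:rigid}
In a convex flow, the following hold for all points $x,y$ and all $h>0$:
\begin{enumerate}
\item If $(x_n),(y_n)$ are regular and $([x_n],[y_n])$ is rigid, then $\limn\Gamma_{x_n,h}(y_n)=0$. In particular, $\Gamma_{x,h}(y)=0$ if $(x,y)$ is rigid.
\item $2\delta(x;S_hx,y)\le\Gamma_{x,h}(S_hx)+\Gamma_{x,h}(y)$.
\item $\lima\Gamma_{S_ax,h}(S_ay)=0$ and $\lima\delta(S_ay;S_ax,S_{a+h}x)=0$.
\end{enumerate}
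\end{lem}
\begin{proof}
(i) Write $\limn\rho^2(S_tx_n,S_sy_n)=g(t-s)$. By \eqref{C2},
\[
\int_0^1\limn\Gamma_{x_n,h}(S_sy_n)\,ds\le\int_0^h[g(t)-g(t-1)]\,dt+\int_0^1[g(-s)-g(h-s)]\,ds=0 .
\]
The integrand on the left is continuous and nonnegative, so it vanishes at $s=0$.

(ii) For a function $f$, put $Lf:=f(S_hx)+f(y)-2f(\md(S_hx,y))$. Since $\delta(S_hx;S_hx,y)=0$, we have $L\Gamma_{x,h}=L\Phi_{x,h}+2\delta(x;S_hx,y)$. Now use $L\Phi_{x,h}\ge0$ and $\Gamma_{x,h}\ge0$.

(iii) The sequences $(S_ax)_{a\in\N}$ and $(S_ay)_{a\in\N}$ are regular. The distance $\rho(S_{a+t}x,S_{a+s}y)$ is nonincreasing in the real variable $a$, so its limit depends only on $t-s$. Thus (i) gives the first claim. Apply it also with $S_hx$ in place of $y$. Then (ii) and Lemma \ref{lem:flat} give the second.
\end{proof}

\subsection{Accumulation points of orbits}

Lemma \ref{lem:rigid}(iii) only produces flatness in an ultrapower. The next theorem brings it back to the space itself, without compactness.

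\begin{thm}\label{thm:flow}
Let $x(t):=S_tx$ be a Lipschitz orbit of a convex flow $Z$. Suppose that $\tau_i\to\infty$ and that $(x(\tau_i))$ is $\Delta$-convergent to $q$. Then $(q,q)$ is rigid. If $Z$ contains no flat triangle, then $S_tq=q$ for all $t\ge0$.
\end{thm}
\begin{proof}
Passing to a subsequence, write $\tau_i=n_i+s_i$ with strictly increasing integers $n_i$ and $s_i\to\bar s$. Choose $\omega$ to contain the set $\{n_i\}$, and let $W:=\widehat Z$. For $s\in\R$, put
\[
u(s):=[x(n+s)]\in W,\qquad q(s):=\pi u(s)\in Z,
\]
where finitely many undefined terms are ignored. By Lemma \ref{lem:center}(i), $q=q(\bar s)$.

\medskip\noindent\emph{Step 1: a limit space.}
Let $Y$ be the closure in $W$ of $Y_0:=\{[S_{n+h}z]\;;\;z\in Z,\ h\in\R\}$. As in Lemma \ref{lem:rigid}(iii), every pair in $Y_0$ is rigid. Hence $S_t$ maps $Y$ isometrically onto itself, and these restrictions generate a group $(U_t)_{t\in\R}$ with $U_tu(s)=u(s+t)$.

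Any two points of $Y_0$ can be written as $c=[S_{n+h}z]$ and $c'=[S_{n+h}z']$ with the same $h$. The point $[S_{n+h-T}\md(S_Tz,S_Tz')]\in Y_0$ is within $\frac12\rho(S_Tz,S_Tz')$ of both. This bound tends to $\frac12\rho(c,c')$ as $T\to\infty$, so the point tends to $\md(c,c')$ by \eqref{CN}. Thus $Y$ is convex. By Lemma \ref{lem:rigid}(i),(ii) and Lemma \ref{lem:flat},
\begin{equation}\label{Yflat}
\delta(y;c,U_hc)=0,\quad\forall c,y\in Y,\ h>0 .
\end{equation}

\medskip\noindent\emph{Step 2: a mean ergodic principle.}
For $f:Y\to\R$, put
\[
\delta_f(c,c'):=\tfrac12f(c)+\tfrac12f(c')-\tfrac14\rho^2(c,c')-f(\md(c,c')).
\]
Call $f$ \emph{admissible} if it is Lipschitz and, for all $c\in Y$ and $h\in\N$, $\delta_f(U_kc,U_{k+h}c)\to0$ as $|k|\to\infty$ in $\mathbb Z$. Let $P$ be the projection of $Y$ onto the fixed point set of $U_1$, and put $M(f,c):=f(Pc)+\rho^2(c,Pc)$. We claim:
\begin{itemize}
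\item[$(\ast)$] If $f,f'$ are admissible, $c,c'\in Y$, and $k\mapsto f(U_kc)-f'(U_kc')$ is monotone on $\mathbb Z$, then this function is constant and equal to $M(f,c)-M(f',c')$.
\end{itemize}
To see this, put $c_0:=c$, $V_0:=0$, and
\[
c_{j+1}:=\md(c_j,U_{2^j}c_j),\qquad V_{j+1}:=V_j+\tfrac14\rho^2(c_j,U_{2^j}c_j).
\]
Induction on $j$ gives, for admissible $f$,
\begin{equation}\label{avg}
2^{-j}\sum_{0\le i<2^j}f(U_{k+i}c)=f(U_kc_j)+V_j+o(1)\quad\text{as }|k|\to\infty .
\end{equation}
By \eqref{Yflat}, there is no error term if $f=\rho^2(\cdot,y)$ with $y\in Y$. Taking $y=Pc$, we get $\rho^2(c,Pc)=\rho^2(c_j,Pc)+V_j$. Taking $y=c_j$ and $k=0$, we find a point $y_j=U_{-i_j}c_j$ with $\rho^2(c,y_j)\le V_j$. Comparing $k=0$ with $k=1$, we get $\rho^2(U_1y_j,y_j)=\rho^2(U_1c_j,c_j)\le2^{-j}(\diam Y)^2$.

By Lemma \ref{lem:center} in $Y$, the projection $\bar y$ of $[y_j]$ onto $Y$ is fixed by $U_1$, and $\rho^2(c,Pc)\le\rho^2(c,\bar y)\le\lim_jV_j$. Hence $V_j\to\rho^2(c,Pc)$ and $c_j\to Pc$. So $f(U_kc_j)+V_j\to M(f,c)$ uniformly in $k\in\mathbb Z$. The same holds for $f'$ and $c'$. By \eqref{avg}, the monotone function in $(\ast)$ has the limit $M(f,c)-M(f',c')$ at both ends, which proves $(\ast)$.

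\medskip\noindent\emph{Step 3: an exchange of limits.}
For $c\in Y$ and $a\ge0$, put $\Theta_a(c):=\rho^2(x(a),U_ac)$, the distance being taken in $W$. This is nonincreasing in $a$ and uniformly Lipschitz in $c$. Define
\[
\Theta(c):=\lim_{a\to\infty}\Theta_a(c),\quad
\Theta^-(c):=\limn\Theta(U_{-n}c),\quad
\Theta^+(c):=\lim_{a\to\infty}\limn\Theta_a(U_{-n}c).
\]
We show that $\Theta^-=\Theta^+$. The mapping $c\mapsto\hat c:=[U_{-n}c]$ embeds $Y$ isometrically into the convex flow $\widehat W$ and commutes with the semigroups. Moreover, $\Theta^+(c)=\lim_a\rho^2(x(a),S_a\hat c)$. The second limit in Lemma \ref{lem:rigid}(iii), in $W$ and in $\widehat W$, gives $\delta_f(c,U_hc)=0$ for $f=\Theta$ and $f=\Theta^+$. The same identity for $\Theta^-$ follows from that for $\Theta$. So all three functions are admissible.

The functions $\Psi_a(c):=\Phi_{x(a),1}(U_ac)$ are convex and uniformly Lipschitz on $Y$, and so is $\Psi:=\lima\Psi_a$. The first limit in Lemma \ref{lem:rigid}(iii), in $W$ and in $\widehat W$, gives
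\[
\Psi(c)=\Theta(U_{-1}c)-\Theta(c),\qquad
\lima\limn\Psi_a(U_{-n}c)=\Theta^+(U_{-1}c)-\Theta^+(c).
\]
Let $c^*$ be the projection of $[U_{-n}c]$ onto $Y$. Applying Lemma \ref{lem:center}(ii) to $\Psi$ and to each $\Psi_a$, we get for both signs
\[
\Theta^\pm(U_{-1}c)-\Theta^\pm(c)\ge\Psi(c^*)=\Theta(U_{-1}c^*)-\Theta(c^*).
\]
Since $(U_kc)^*=U_kc^*$, both functions $k\mapsto\Theta^\pm(U_kc)-\Theta(U_kc^*)$ are nonincreasing. By $(\ast)$,
\[
\Theta^\pm(c)-\Theta(c^*)=M(\Theta^\pm,c)-M(\Theta,c^*).
\]
But $\Theta^+(Pc)=\Theta(Pc)=\Theta^-(Pc)$, because $U_1$ fixes $Pc$. Hence $\Theta^+=\Theta^-$.

For $n+s\ge a$, we have $\Theta(U_{-n}c)\le\rho^2(x(n+s),U_sc)\le\Theta_a(U_{-n}c)$. Let $n\to\omega$ and then $a\to\infty$, and replace $c$ by $U_{-s}c$. This gives
\begin{equation}\label{stat}
\limn\rho^2(x(n+s),c)=\Theta^-(U_{-s}c),\quad\forall c\in Y,\ s\in\R .
\end{equation}
Here $c\in W$ is held fixed while $x(n+s)$ runs through $Z\subset W$.

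\medskip\noindent\emph{Step 4: distances from $u(t)$ to $q(s)$.}
Fix $s\in\R$. Define $f(c):=\Theta^-(U_{-s}c)$, $f'(c):=\rho^2(c,q(s))$ and $E:=f-f'$ on $Y$. The function $f$ is admissible. By \eqref{stat}, the constant sequence $c$ and the sequence $(x(n+s))_n$ in $W$ define a rigid pair in $\widehat W$. Apply Lemma \ref{lem:center}(ii) to the restriction of $\Phi_{c,h}$ to $Z$, and then Lemma \ref{lem:rigid}(i). We get
\[
\Phi_{c,h}(q(s))\le\limn\Phi_{c,h}(x(n+s))=f(U_hc)-f(c),
\]
that is,
\[
0\le\Gamma_{c,h}(q(s))\le E(U_hc)-E(c),\quad\forall c\in Y,\ h>0 .
\]
Thus $t\mapsto E(U_tc)$ is nondecreasing. It is also bounded, so $\Gamma_{U_kc,h}(q(s))\to0$ as $|k|\to\infty$. Since $\Gamma_{U_kc,h}(U_{k+h}c)=0$, Lemmas \ref{lem:rigid}(ii) and \ref{lem:flat} show that $f'$ is admissible. By $(\ast)$, $E(U_tc)$ is constant on $\mathbb Z$, and hence on $\R$. Taking $c=u(0)$, we obtain
\begin{equation}\label{A}
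A(t,s):=\rho^2(u(t),q(s))=D(t-s)+\eta(s),\quad\forall s,t\in\R,
\end{equation}
where $D(t):=\Theta^-(u(t))$ and $\eta$ is a bounded function.

\medskip\noindent\emph{Step 5: rigidity of $q$.}
Since $q(t)=\pi u(t)$, we have
\begin{equation}\label{pyth}
A(t,s)\ge A(t,t)+\rho^2(q(t),q(s)).
\end{equation}
With \eqref{A}, this gives $D(0)-D(-h)\le\eta(s+h)-\eta(s)\le D(h)-D(0)$ for all $s$ and $h$. Let $v$ be a Lipschitz constant of $x(\cdot)$, and hence of $u(\cdot)$ and $q(\cdot)$. By \eqref{quad}, the two bounds differ by
\[
A(h,0)+A(0,h)-A(0,0)-A(h,h)\le2v^2h^2 .
\]
So for each $r$, the function $s\mapsto\eta(s+r)-\eta(s)$ has derivative zero and is constant. As $\eta$ is bounded, that constant is $0$. Thus $A(t,s)$ depends only on $t-s$.

For $h>0$, it follows that $\rho(u(s+h),S_hq(s))\le\rho(u(s),q(s))=\rho(u(s+h),q(s+h))$. Uniqueness of the projection gives $S_hq(s)=q(s+h)$. Hence $(q(s),u(t))$ is a rigid pair in $W$. For $t>s$, use in turn \eqref{C1}, Lemma \ref{lem:center}(ii), Lemma \ref{lem:rigid}(i) and \eqref{pyth}:
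\begin{align*}
-\rho^2(q(s),q(t))\le\Phi_{q(s),t-s}(q(t))&\le\limn\Phi_{q(s),t-s}(x(n+t))\\
&=A(t,t)-A(t,s)\le-\rho^2(q(s),q(t)).
\end{align*}
Equality holds throughout, so $\rho(q(s),q(t))=\beta(t-s)$ for some bounded continuous function $\beta$. In particular, $(q,q)$ is rigid.

Suppose now that $Z$ contains no flat triangle. By Lemma \ref{lem:rigid}(i),(ii), $\delta(q(0);q(h),q(2h))=0$ for $h>0$. These three points therefore lie on a geodesic, and $\beta(2h)\in\{0,2\beta(h)\}$. The zeros of $\beta$ form a closed subgroup of $\R$. If it is $\{0\}$, then $\beta(2^j)=2^j\beta(1)$ is unbounded. If it is $T\mathbb Z$ with $T>0$, then letting $h\uparrow T/2$ gives $0=\beta(T)=2\beta(T/2)>0$. Both are impossible, so $\beta\equiv0$ and $q$ is fixed.
\end{proof}

\section{Proximal Algorithms}\label{sec:prox}

\subsection{Convergence of proximal algorithms}

Case (i) below contains \cite[Theorems 7.3 and 7.7]{KC}. It also follows from \cite{LNS}, and we repeat the short argument of Br\'ezis and Lions for completeness. The new case is (ii).

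\begin{thm}\label{thm:conv}
Suppose that $F$ satisfies \ref{F1} and that one of the following holds:
\begin{enumerate}
\item $\sum\lambda_k^2=\infty$.
\item $\sum\lambda_k=\infty$, $F$ satisfies \ref{F2}, and $K$ contains no flat triangle.
\end{enumerate}
Then, for every $x^0\in K$, the sequence \eqref{prox} is $\Delta$-convergent to a point of $\E$.
\end{thm}
\begin{proof}
Let $p\in\E$. By Lemma \ref{lem:basic}(i), $\rho^2(x^k,p)+\rho^2(x^{k-1},x^k)\le\rho^2(x^{k-1},p)$. In view of Proposition \ref{prop:fejer}, it suffices to show that the $\Delta$-limit $\hat x$ of any $\Delta$-convergent subsequence $(x^{k_i})$ is a solution.

(i) For $1\le k\le n$, Lemma \ref{lem:basic}(ii) gives $\lambda_k\sigma(x^n)\le\rho(x^{k-1},x^k)$. Hence
\begin{equation}\label{BLrate}
\rho^2(x^n,J_1x^n)\le\sigma(x^n)^2\le\frac{\rho^2(x^0,p)}{\lambda_1^2+\dots+\lambda_n^2}.
\end{equation}
By Lemma \ref{lem:center}(i),(iii), $J_1\hat x=\hat x$.

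(ii) By (i), we may assume $\sum\lambda_k^2<\infty$. The set $Z$ in \eqref{Z} is a convex flow by Proposition \ref{prop:isflow}, and it contains no flat triangle. Fix $m\ge1$. The orbit of $x^m$ is Lipschitz, and along a further subsequence $S_{t_{k_i}-t_m}x^m$ is $\Delta$-convergent to some $q_m$. By Theorem \ref{thm:flow} and Proposition \ref{prop:semi}(iii), $q_m\in\E$. Since $\pi$ is nonexpansive, Lemma \ref{lem:center}(i) and Proposition \ref{prop:semi}(ii) give
\[
\rho^2(\hat x,q_m)\le\sigma(x^1)^2\sum_{k>m}\lambda_k^2 .
\]
Thus $q_m\to\hat x$. The fixed point set $\E$ of $J_1$ is closed, so $\hat x\in\E$.
\end{proof}

\begin{cor}
Let $X$ be a complete $\CAT(\kappa)$ space with $\kappa<0$, or an Hadamard manifold with negative sectional curvature. Under \ref{F1} and \ref{F2}, the sequence \eqref{prox} is $\Delta$-convergent to a solution whenever $\sum\lambda_k=\infty$.
\end{cor}
\begin{proof}
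Such spaces contain no flat triangle.
\end{proof}

\subsection{The exact step-size condition}

\begin{thm}\label{thm:exact}
Suppose that $K$ has more than one point, and let $(\lambda_k)\subset(0,\infty)$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item For every $F$ satisfying \ref{F1} and \ref{F2} and every $x^0\in K$, the sequence \eqref{prox} is $\Delta$-convergent to a point of $\E$.
\item Either $\sum\lambda_k^2=\infty$, or $\sum\lambda_k=\infty$ and $K$ contains no flat triangle.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm:conv} shows that (b) implies (a). If (b) fails, there are two cases.

Suppose first that $\sum\lambda_k<\infty$. Take $p\ne x^0$ in $K$ and $c>0$ with $c\sum\lambda_k<\rho(x^0,p)$. By Theorem \ref{thm:KK}, the bifunction $F(x,y):=c\rho(y,p)-c\rho(x,p)$ satisfies \ref{F1} and \ref{F2}. We have $\E=\{p\}$ and $\sigma\le c$. So $(x^k)$ stays in a closed ball about $x^0$ that misses $p$, and (a) fails.

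Suppose next that $\sum\lambda_k^2<\infty$ and $K$ contains a flat triangle. Then $K$ contains a convex set $B$ that we identify with a disc $\{a\in\R^2\;;\;|a|\le r\}$, $r>0$. Write $a^\perp$ for the rotation of $a$ by a right angle. We extend the classical rotation example from $B$ to $K$ by
\[
F(x,y):=\min_{b\in B}\max_{a\in B}\,[a^\perp\cdot b+r\rho(y,b)-r\rho(x,a)].
\]
The bracket is continuous, concave in $a$ and convex in $b$. By the minimax theorem \cite{Sio}, the minimum and maximum commute, and so $F(y,x)=-F(x,y)$. Moreover, $F$ is Lipschitz, and it is convex in $y$ by the joint convexity of $\rho$. Let $P$ be the projection onto $B$. For $z\in B$, choosing $a=z$ and using $\rho(y,b)\ge|Py-b|$ gives $F(z,y)\ge z^\perp\cdot Py$. In particular, $0\in\E$. So \ref{F1} and \ref{F2} hold, by Theorem \ref{thm:KK}.

Given $x\in B$ and $\lambda>0$, let $z$ solve $z+\lambda z^\perp=x$. Then $|z|^2=|x|^2/(1+\lambda^2)$, and for all $y\in K$,
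\[
2\lambda F(z,y)+\rho^2(x,y)\ge2(x-z)\cdot(Py-z)+|x-Py|^2\ge|x-z|^2 .
\]
Thus the left side is minimal at $y=z$. By \ref{F2} and \eqref{CN} along $\gamma_{z,y}$, its value at $y$ exceeds the minimum by at least $\rho^2(z,y)$. This is \eqref{res}, so $z=J_\lambda x$. It follows that $0$ is the only solution in $B$. For $x^0\in B\setminus\{0\}$, the sequence $(x^n)$ stays in the compact set $B$, and $|x^n|^2=|x^0|^2\prod_{k\le n}(1+\lambda_k^2)^{-1}$ has a positive limit. So no $\Delta$-accumulation point is a solution.
\end{proof}

\section{Rates under Negative Curvature}\label{sec:rate}

The bound \eqref{BLrate} does not tend to zero for square-summable steps. We now obtain a bound in terms of $t_n$ alone.

\subsection{The upper bound}

The next lemma is a discrete, quantitative form of Lemma \ref{lem:rigid}. It says that slow progress produces a nearly flat triangle.

\begin{lem}\label{lem:key}
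Assume \ref{F1} and \ref{F2}. Let $d,L>0$ and $0<\eps\le1$. Suppose that
\[
R_L(x^0)<d,\qquad t_N\ge3000L/\eps^2,\qquad R_{\eps L}(x^N)\ge20\eps d .
\]
Then there are $u,y,z\in K$ with mutual distances at most $2d$, slack at least $\eps d$, and $\delta(u;y,z)\le3000Ld^2/t_N$.
\end{lem}
\begin{proof}
Replacing $F$ by $LF$ and $\lambda_k$ by $\lambda_k/L$, we may take $L=1$. All indices below are at most $N$. Choose $z^0$ with $\rho(x^0,z^0)+\sigma(z^0)<d$, and let $(z^n)$ be its proximal sequence with the same steps. The symbol $(y^n)$ stands for either $(x^n)$ or $(z^n)$. By Lemma \ref{lem:basic}, $b_n:=\rho(x^n,z^n)\le d$ is nonincreasing, $\sigma(z^n)\le d$, $R_\eps(x^n)\ge20\eps d$, and
\begin{equation}\label{speeds}
\rho(z^{n-1},z^n)\le\lambda_nd,\qquad\rho(x^{n-1},x^n)\ge\lambda_n\sigma(x^n)\ge20\lambda_nd .
\end{equation}
The same lemma gives $\sum_n[\rho(x^{n-1},x^n)-\rho(z^{n-1},z^n)]^2\le d^2$. Therefore
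\begin{equation}\label{small}
\sum_n\lambda_n^2\le1,\qquad\sum_n\rho^2(y^{n-1},y^n)\le2d^2,\qquad\rho(x^i,y^n)\le(2+t_n-t_i)d\quad(i\le n).
\end{equation}

Put $w_{i,n}:=\prod_{l=i}^n(1+\lambda_l)^{-1}$. By \eqref{small}, $e^{-(t_n-t_{i-1})}\le w_{i,n}\le2e^{-(t_n-t_{i-1})}$. Define
\[
g_i(y):=2\lambda_iF(x^i,y)+\rho^2(x^{i-1},y)-\rho^2(x^i,y),\qquad G_n:=\sum_{i=1}^nw_{i,n}g_i .
\]
By \eqref{res}, $g_i\ge\rho^2(x^{i-1},x^i)$. Summation by parts gives
\[
G_n(y)=\sum_{i=1}^n\lambda_iw_{i,n}[2F(x^i,y)+\rho^2(x^i,y)]+w_{1,n}\rho^2(x^0,y)-\rho^2(x^n,y).
\]
Put $P_n:=\sum_{i=1}^n\lambda_iw_{i,n}\rho^2(x^i,y^n)$. Then $P_0=0$ and $P_n\le2d^2\int_0^\infty e^{-s}(2+s)^2ds=20d^2$. By monotonicity and \eqref{res}, $2\lambda_nF(x^i,y^n)\le\rho^2(x^i,y^{n-1})-\rho^2(x^i,y^n)$. Hence
\begin{align*}
(1+\lambda_n)\lambda_nG_n(y^n)\le{}&P_{n-1}-P_n+\lambda_n^2P_n+\lambda_nw_{1,n-1}\rho^2(x^0,y^n)\\
&+\lambda_n\rho^2(x^n,y^{n-1})-\lambda_n(1+\lambda_n)\rho^2(x^n,y^n).
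\end{align*}
The second line is at most $(1+\lambda_n)\rho^2(y^{n-1},y^n)$, by the triangle inequality and Young's inequality. Also $\sum_n\lambda_nw_{1,n-1}\rho^2(x^0,y^n)\le4d^2\int_0^\infty e^{-s}(3+s)^2ds=68d^2$. Summing over $n$, we get $\sum_n\lambda_nG_n(y^n)\le(20+68+4)d^2=92d^2$. Now put
\[
E_n:=8\Big[G_n(x^n)+G_n(z^n)+\sum_{i=1}^nw_{i,n}(b_{i-1}^2-b_i^2)\Big].
\]
Since $\sum_{n\ge i}\lambda_nw_{i,n}\le1$, we have $\sum_n\lambda_nE_n\le1500d^2$. The steps with $t_n\ge1$ add up to at least $t_N/2$. So we may fix $n$ with $t_n\ge1$ and $E_n\le3000d^2/t_N\le r^2$, where $r:=\eps d$.

Let $j$ be the largest index with $t_n-t_j\ge\eps$. Then $t_n-t_j\le\eps+\lambda_{j+1}\le2$, so $w_{i,n}\ge1/8$ for $j<i\le n$. Thus
\begin{equation}\label{window}
\sum_{i=j+1}^n[g_i(x^n)+g_i(z^n)]+b_j^2-b_n^2\le E_n\le r^2 .
\end{equation}
In particular, $\rho(x^{i-1},x^i)\le r$ for these $i$. By \eqref{speeds}, $\lambda_{j+1}\le\eps$, and so $t_n-t_j\le2\eps$. By Lemma \ref{lem:still}, some $k\in[j,n)$ has $\rho(x^k,x^n)>4r$. For the largest such $k$,
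\[
4r<\rho(x^k,x^n)\le5r,\qquad|\rho(x^k,z^n)-b_n|\le\rho(z^k,z^n)+b_k-b_n\le3r .
\]
Moreover, $20r\le R_\eps(x^n)\le b_n+\eps\sigma(z^n)$ gives $19r\le b_n\le d$. Hence $x^k,x^n,z^n$ have mutual distances at most $2d$ and slack at least $r$. Finally, as in Lemma \ref{lem:rigid}(ii), assumption \ref{F2} and $g_i\ge0$ give
\[
\delta(x^{i-1};x^n,z^n)-\delta(x^i;x^n,z^n)\le\tfrac12g_i(x^n)+\tfrac12g_i(z^n).
\]
Summing over $k<i\le n$ and using \eqref{window}, we get $\delta(x^k;x^n,z^n)\le E_n$.
\end{proof}

\begin{thm}\label{thm:rate}
There is an absolute constant $C$ with the following property. Suppose that $K$ is $\CAT(\kappa)$ with $\kappa<0$, $F$ satisfies \ref{F1} and \ref{F2}, and $p\in\E$. Then, for arbitrary positive step sizes,
\[
\rho^2(x^n,J_{\mu F}(x^n))\le C\,\frac{\mu\,(\rho^2(x^0,p)+|\kappa|^{-1})}{\lambda_1+\dots+\lambda_n},\quad\forall n\ge1,\ \mu>0 .
\]
\end{thm}
\begin{proof}
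Put $H:=\rho^2(x^0,p)+|\kappa|^{-1}$, $\eps:=1/1600$, $Q:=4/\eps$ and $C_1:=3\cdot10^6\eps^{-4}$. For $0<d^2\le H$, we have
\begin{equation}\label{phase}
R_L(x^k)<d\ \text{ and }\ t_N-t_k\ge C_1LH/d^2\quad\Longrightarrow\quad R_{\eps L}(x^N)<20\eps d .
\end{equation}
Otherwise, Lemma \ref{lem:key} started at $x^k$ gives a triple with defect at most $\eps^4d^4/(1000H)$, while Lemma \ref{lem:hyp} bounds that defect below by $\eps^4d^4/(672H)$.

Write $T:=t_n$. By Lemma \ref{lem:basic}(iii), it suffices to show $R_\mu(x^n)^2\le QC_1H\mu/T$. If $T<C_1\mu$, this follows from $R_\mu(x^n)^2\le H$. If $\lambda_i\ge\sqrt{\mu T}$ for some $i\le n$, it follows from $R_\mu\le\mu\sigma$ and \eqref{BLrate}.

In the remaining case, let $m\ge0$ be the largest integer with $C_1\mu Q^m\le T$. For $0\le j\le m$, put $L_j:=\mu\eps^{j-m}$ and $d_j:=(20\eps)^j\sqrt H$, so that $d_j^2=HQ^{-j}$. Let $n_0:=0$, and for $j<m$ let $n_{j+1}$ be the first index with $t_{n_{j+1}}-t_{n_j}\ge C_1L_jQ^j$. These required lengths add up to at most $C_1\mu Q^m/3\le T/3$. Each step up to $n$ is less than $\sqrt{\mu T}$, and $m\sqrt{\mu T}\le T/2$ because $4m^2\le Q^m\le T/\mu$. So all the $n_j$ exist and are at most $n$. Since $R_{L_0}(x^0)<d_0$, induction with \eqref{phase} gives $R_{L_j}(x^{n_j})<d_j$. Therefore $R_\mu(x^n)^2\le HQ^{-m}\le QC_1H\mu/T$.
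\end{proof}

\subsection{Sharpness}

\begin{prop}\label{prop:sharp}
On the hyperbolic plane, there are a smooth bifunction satisfying \ref{F1} and \ref{F2} and a point $x^0$ such that $\liminf_nt_n\rho^2(x^n,J_1x^n)>0$ whenever $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.
\end{prop}
\begin{proof}
Use the model $x_0=(1+x_1^2+x_2^2)^{1/2}$. Put $o:=(1,0,0)$, $r:=\rho(o,\cdot)$ and $w(x):=x_1^2+x_2^2=\sinh^2r(x)$. Define
\[
F(x,y):=x_1y_2-x_2y_1+\tfrac14w(x)(w(y)-w(x))+\tfrac18(w(y)^2-w(x)^2).
\]
Then $F(x,x)=0$, $F(x,y)+F(y,x)=-\frac14(w(x)-w(y))^2$, and $o$ is a solution. Along unit speed geodesics, every coordinate satisfies $\xi''=\xi$. Since $w=x_0^2-1$, this gives $w''\ge2$ and $(w^2)''\ge4w$. So the second derivative of $F(x,\cdot)$ is at least $x_1y_2-x_2y_1+\frac12w(x)+\frac12w(y)\ge0$. By Theorem \ref{thm:KK}, \ref{F1} and \ref{F2} hold.

The gradient $V(x)$ of $F(x,\cdot)$ at $x$ has angular component $\sinh r$ and radial component $\sinh^3r\cosh r$. Hence $\sigma\ge|V|\ge r$, and so $2\rho(x,J_1x)\ge R_1(x)\ge r(x)$. Take $r(x^0)=1$, and write $r_k:=r(x^k)\le1$ and $\ell_k:=\rho(x^{k-1},x^k)\le1$. By \eqref{res}, $x^k$ minimizes $2\lambda_kF(x^k,\cdot)+\rho^2(x^{k-1},\cdot)$. Thus $x^{k-1}=\exp_{x^k}(\lambda_kV(x^k))$, and in particular $r_k,\ell_k>0$. The law of cosines gives
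\[
\cosh r_{k-1}=\cosh r_k\cosh\ell_k+\frac{\sinh\ell_k}{\ell_k}\,\lambda_k\sinh^4r_k\cosh r_k,\qquad\ell_k=\lambda_k|V(x^k)| .
\]
So $a_k:=\cosh r_k-1$ satisfies $a_k\le a_{k-1}\le(1+c\lambda_k^2)a_k+c\lambda_ka_k^2$ with an absolute constant $c$. Dividing by $a_ka_{k-1}$ gives $1/a_k\le(1+c\lambda_k^2)/a_{k-1}+c\lambda_k$. Therefore $1/a_n\le\exp(c\sum\lambda_k^2)(1/a_0+ct_n)$. Since $r_n^2\ge a_n$, the claim follows.
\end{proof}

\begin{rmk}
Assumption \ref{F2} cannot be removed from Theorems \ref{thm:conv}(ii) and \ref{thm:rate}. Let $V_0$ be the angular part of $V$, which generates the rotations about $o$, and let $F(x,y):=\langle V_0(x),\exp_x^{-1}y\rangle$. Then $F(x,y)+F(y,x)=0$, and $o$ is the only solution. The mapping $z\mapsto\exp_z(\lambda V_0(z))$ is onto, by rotational symmetry. Its inverse satisfies \eqref{res}, by the comparison law of cosines. So \ref{F1} holds. The computation above now gives $a_{k-1}\le(1+c\lambda_k^2)a_k$, and $(x^k)$ stays away from $o$ whenever $\sum\lambda_k^2<\infty$.
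\end{rmk}

\section*{Conclusion and Remarks}

For monotone bifunctions that are convex in the second variable, the admissible step sizes depend on a single feature of the domain: whether it contains a flat triangle. If it does not, equilibrium problems need no more than convex minimization does, namely $\sum\lambda_k=\infty$. A negative upper curvature bound gives in addition a rate of optimal order. Two questions remain open here.

\begin{ques}
Our proof gives a very large constant in Theorem \ref{thm:rate}. What is the best one?
\end{ques}

\begin{ques}
On which sets $K$ does $\sum\lambda_k=\infty$ suffice under \ref{F1} alone? By the last remark, the hyperbolic plane is not among them.
\end{ques}

\end{document}
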